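# Multi-domain Causal Structure Learning without Invariance: Trading Domains for Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many domains are needed to learn a linear causal structure when the causal modules change independently and no parameter is invariant. We show that parents can take the place of domains. The Markov equivalence class and the covariance matrices of $d\ge2$ i.i.d. domains are given. We assume that changes are spread over the coefficients of each module on a common scale, that noise variances are bounded above and below and have bounded densities given the coefficients, and that coefficients of unoriented edges are not concentrated at zero. For fixed $d$, a polynomial-time algorithm then has error probability at most $k^{-d/2+o(1)}$ per variable with $k$ parents, and this exponent is optimal.

If each unoriented edge among $p$ variables points to a variable with at least $k$ parents, where $k\le p/2$ exceeds every power of $\log p$, the threshold for exact recovery is $2\log p/\log k$ domains. In a complete DAG of any size, three domains determine the causal order, with any prescribed confidence, except among a bounded number of initial variables. Two domains do not. Finally, consider a fixed set of variables with a growing number of observed common causes whose effects change independently and diffusely. For generic coefficients, two domains recover the causal order and the coefficients, even under arbitrary latent confounding among these variables.

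## 1 Introduction

Suppose that a linear system is observed in two or three domains, and that every coefficient and every noise variance differs between them. Can we tell which variables are the causes? Conditional independence determines only the Markov equivalence class, and there is no invariant parameter to search for.

Known guarantees for few domains require something to stay fixed. This may be the mechanism of a target [PBM16], the coefficients [Rig03, GSKZ17, XHM26], or the structural functions, in which case three domains suffice even for nonlinear models [ML26]. The bounds of [PvKS22] require mechanisms to remain unchanged with positive probability.

Another approach assumes only that the causal modules change independently. Ghassami, Kiyavash, Huang and Zhang [GKHZ18] developed this *principle of independent changes* (PIC) for linear systems. In simulations they found that fewer than ten domains usually suffice, and that denser graphs are easier. Without invariance, however, their guarantees let the number of domains tend to infinity. Later work [HZZ⁺20, GTSH23, RGH⁺25] likewise relies on the distribution of the modules over domains. This appears unavoidable, since two or three draws say almost nothing about the independence of two random variables.

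In this paper we show that it is avoidable when variables have many parents, and we determine the rate of exchange between parents and domains. Independent changes of long coefficient vectors are nearly orthogonal, and orthogonality is visible in a single pair of domains. Under the regularity conditions of Assumption 2 below, the optimal error for an edge into a variable with $k$ parents is $k^{-d/2+o(1)}$. Polynomial in-degrees therefore bring the number of domains down to a constant. Large in-degree is essential, since sparse graphs on $p$ variables can require $\Omega(\log p)$ domains. As in the theorems of [GKHZ18], we work with population covariance matrices.

The use of concentration of measure to infer causal direction is due to the trace method [JHS10], which rests on a rotation-invariant model for the coefficients. Work on many invalid instruments treats common causes as replicates, assuming that their direct effects are uncorrelated [KCF⁺15, BDB15] or independent and non-Gaussian [MZ26]. These methods constrain the coefficients within one domain. We leave the mean coefficients of the common causes arbitrary and constrain their changes.

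Section 2 treats two variables with observed common causes. Section 3 contains the algorithm for networks, the lower bound, and the extension to latent confounders. All proofs are in the appendices.

## 2 Identifying the Causal Direction between Two Variables

Domains are indexed by $e=1,\dots,d$, with $d\ge2$, and $\langle x\rangle$ is the average of $x_1,\dots,x_d$. We write $\beta_{Y|S}$ and $\sigma^2_{Y|S}$ for the coefficients and the residual variance of the regression of $Y$ on $S$. Variables are centered and covariance matrices are nonsingular. The letters $c$ and $L$ denote positive universal constants, and $M\ge2$ is a regularity constant.

**Definition 1** (Diffuse vector). *A random vector is $r$-diffuse if it has the form $\mu+A\zeta$, where $\mu$ and $A\neq0$ are deterministic, $\|A\|_F^2\ge r\|A\|^2$, and $\zeta$ has independent coordinates with mean $0$, variance $1$ and sub-Gaussian norm at most $M$. Its total variance is $\|A\|_F^2$.*

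For example, $k$ independent sub-Gaussian coefficients of comparable variance give $r$ of order $k$. The coefficients may also be correlated. The mean $\mu$ is arbitrary, so the changes may be tiny compared with the coefficients.

Let the cause $C$ and the effect $E$ have observed common causes $W\in\mathbb R^k$:

$$\text{domain } e:\qquad C=u_e^\top W+N_C,\qquad E=v_e^\top W+a_eC+N_E .$$

The noises are uncorrelated with each other and with $W$, and have variances $\sigma^2_{C,e}$ and $\sigma^2_{E,e}$.

**Assumption 1.** *The coefficient vectors of $W$ are independent over all variables and domains. For each variable, they are copies of one $r$-diffuse vector.*

The values $a_e,\sigma^2_{C,e},\sigma^2_{E,e}$ and the distribution of $W$ may change arbitrarily, even as functions of the $u_e$ and $v_e$.

### 2.1 Proposed Approach

The minimal changes method of [GKHZ18] counts the parameters that change, so it is uninformative when all of them do. We multiply the sizes of the changes instead, in the spirit of determinant criteria for source separation [PC01]. For vectors $x_1,\dots,x_d$, let

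$$\Delta(x)=\frac1{d(d-1)}\sum_{e<f}\|x_e-x_f\|^2 .$$

To score $X\to Y$, let $x_e=\beta_{X|W}$ in domain $e$, and let $y_e$ be the coefficients of $W$ in $\beta_{Y|W,X}$. Put $\mathcal T_{X\to Y}=\Delta(x)\Delta(y)$, and choose the direction with the smaller score.

Let $\tilde a_e$ be the coefficient of $E$ in $\beta_{C|W,E}$, and define

$$g=\sqrt{\langle(1-a\tilde a)^2\rangle}+\sqrt{\langle a^2\rangle\langle\tilde a^2\rangle}.$$

This quantity is symmetric in the two variables, so it can be computed without knowing the direction.

**Theorem 1.** *Suppose that Assumption 1 holds and some $a_e\ne0$.*

*(a) For $0<\eta<1$, with probability at least $1-\exp(Ld-c\eta^2r/M^4)$,*

$$\mathcal T_{E\to C}\ \ge\ \Big(\frac{1-\eta}{1+\eta}\Big)^2g^2\,\mathcal T_{C\to E}>0 .$$

*(b) We have $g\ge1$, with equality if and only if both $|a_e|$ and $\sigma^2_{E,e}/\sigma^2_{C,e}$ are constant in $e$.*

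*(c) For any fixed values $a_e,\sigma^2_{C,e},\sigma^2_{E,e}$ with $g=1$, there is a Gaussian model with these values whose data are also generated by a model with $E\to C$. Both models satisfy Assumption 1 with $r=k$.*

Thus, if $g$ is bounded away from $1$, two domains give the direction with error exponentially small in $r$. Up to the sign of $a_e$, the exceptional case is the one that already occurs for an invariant coefficient [GSKZ17].

## 3 Causal Discovery in Networks

Let $\mathcal G$ be a DAG on $p$ variables. In domain $e$,

$$X=B_e^\top X+N,$$

where $B_e$ is supported on $\mathcal G$, and the noises are uncorrelated with variances $\omega_{j,e}$. The module of $j$ is $(b_{j,e},\omega_{j,e})$, where $b_{j,e}$ lists the coefficients of its $k_j=|Pa(j)|$ parents.

As in Subsection 3.3 of [GKHZ18], we take the essential graph as given and orient its chain components. We use three facts from [AMP97]. Each component $K$ is chordal. All its vertices have the same set $W_K$ of parents outside $K$. Any two parents in $K$ of a vertex of $K$ are adjacent.

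Call an edge of $\mathcal G$ *reversible* if it is undirected in the essential graph. Let $U$ be the set of vertices to which some reversible edge points.

**Assumption 2.**

1. *The $pd$ modules are independent, and the law of each variable's module is the same in all domains.*
2. *Each component $K$ has an unknown scale $\varepsilon>0$. For $j\in K$ with $k_j\geq 1$, we have $b_j=\mu_j+A_j\zeta_j$ as in Definition 1, with $\|A_j\|\le\varepsilon$ and $\|A_j\|_F^2\ge k_j\varepsilon^2/M$.*
3. *Each $\omega_j$ lies in $[1/M,M]$ and, conditionally on $b_j$, has a density bounded by $M$.*
4. *The coefficient $a$ of each reversible edge satisfies $\mathbb P(|a|\le t)\le Mt$ for all $t>0$.*

Item 1 is PIC. The other items refer to the given units of measurement. The first simulation model of [GKHZ18], with independent uniform coefficients and variances, satisfies Assumption 2 with one constant $M$ for every DAG. No bound on condition numbers or partial correlations is assumed.

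Some condition beyond PIC is necessary, because a Wishart precision matrix satisfies PIC in every order [GH02].

### 3.1 Proposed Approach

Let $j\in K$, and let $F\supseteq W_K\cup\{j\}$ be a candidate for $Pa(j)\cup\{j\}$. For $i\in(F\cap K)\setminus\{j\}$, put $I=F\setminus\{i,j\}$ and form two $|I|\times d$ matrices:

- column $e$ of $Y_i$ holds the coefficients of $I$ in $\beta_{j|F\setminus j}$ in domain $e$;
- column $e$ of $Z_i$ is $\beta_{i|I}$ in domain $e$.

Let $P_Z$ be the orthogonal projection onto the column space of $Z$, and let $H=I_d-\mathbf 1\mathbf 1^\top/d$. Define

$$Q(j,F)=\frac{\max_i\|P_{Z_i}Y_iH\|_F}{\sqrt{\log|F|}},$$

with $Q=0$ if there is no such $i$. If the candidate is correct, the changes $Y_iH$ are independent of $Z_i$, and $Q$ is small.

Call $(j,F)$ *admissible* if $\sigma^2_{j|F\setminus j}\ge1/M$ in every domain. This check discards variables with many children. Residual variances were used to locate sinks in [GH18].

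---

**Algorithm 1** Orthogonal Changes Structure Learning.

**Input:** the $d$ covariance matrices, the essential graph, and $M$.

For each chain component $K$, set $R=K$ and repeat until $R$ is empty:

1. Call $j\in R$ a *candidate* if its neighbors in $R$ are pairwise adjacent. Let $F_j$ consist of $j$, these neighbors, and $W_K$.
2. Among the candidates with $(j,F_j)$ admissible, choose one that minimizes $Q(j,F_j)$. If none is admissible, choose any candidate.
3. Output $F_j\setminus\{j\}$ as the parent set of $j$, and delete $j$ from $R$.

---

Candidates exist by chordality. The algorithm evaluates $O(p^2)$ scores, so it uses polynomially many arithmetic operations. Define

$$\varphi_d(k)=\left(\frac{L\,M^{12}\,d\,\log^{3/2}(k+1)}{\sqrt k}\right)^{d}.$$

**Theorem 2.** *Let $\mathcal G$ be any DAG, let Assumption 2 hold, and let $K$ be a chain component.*

*(a) Algorithm 1 misorients some edge of $K$ with probability at most $\sum_{n\in U\cap K}\varphi_d(k_n)$.*

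*(b) Suppose that $K$ is a clique. For every $k$, the probability that some $j\in K$ with $k_j\ge k$ receives a wrong parent set is at most $\sum_{n\in U\cap K,\ k_n\ge k}\varphi_d(k_n)$.*

The exponent arises because a false sink has a small score only if the noise variance of its last child falls in a window of width about $k^{-1/2}$ in each domain. For fixed $M$, two domains orient a component of bounded size with $k$ outside parents with error $O(\log^3k/k)$, whatever the size of the graph.

### 3.2 The Number of Domains

An edge $i\to j$ is *covered* if $Pa(j)=Pa(i)\cup\{i\}$. Reversing it gives a Markov equivalent DAG [Chi95].

**Theorem 3.** *Let $i_l\to j_l$, $1\le l\le m$, be vertex-disjoint covered edges of any DAG. On the $2^m$ DAGs obtained by reversing subsets of them, there are Gaussian-noise models satisfying Assumption 2 with $M=300$ such that every estimator, in at least one model, orients all $m$ edges correctly with probability at most*

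$$\prod_{l=1}^m\Big(1-\tfrac12\big(40\sqrt{k_{j_l}}\big)^{-d}\Big).$$

*In these models all parameters are independent, and the $m$ edges have coefficients in $[0.4,0.6]$.*

Hence the exponent $d/2$ is optimal, even when the edges in question are strong. Taking $p/2$ isolated edges shows that sparse graphs can require $\Omega(\log p)$ domains.

In the next two statements, $M\ge300$ is fixed and worst cases are taken over the laws satisfying Assumption 2.

**Corollary 1.** *Let $p\to\infty$, with $k\le p/2$ and $\log k/\log\log p\to\infty$. Consider the DAGs on $p$ variables with $k_n\ge k$ for all $n\in U$, and fix $\eta>0$.*

*(a) With $d=\lceil(2+\eta)\log p/\log k\rceil$, Algorithm 1 recovers the DAG with worst-case probability tending to $1$.*

*(b) With $d\le(2-\eta)\log p/\log k$, the worst-case success probability of every estimator tends to $0$.*

For instance, if $k=p^\alpha$ with $0<\alpha<1$ and $2/\alpha$ is not an integer, the least sufficient number of domains is exactly $\lceil2/\alpha\rceil$.

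**Corollary 2.** *In a complete DAG on $p$ variables, consider the task of placing every variable after the first $k\ge2$ in its correct position.*

*(a) With three domains, Algorithm 1 fails with probability $O(k^{-1/2}\log^{9/2}k)$, uniformly in $p$.*

*(b) With two domains and any fixed $k$, the worst-case success probability of every estimator tends to $0$ as $p\to\infty$.*

**Remark 1.** Every regression used for $K$ conditions on $W_K$, so it depends only on the modules in $K$. The proof of Theorem 2 therefore allows the covariance of $W_K$ to depend on these modules, provided that $W_K$ is uncorrelated with the noises in $K$. This covers lagged variables. In a recursive vector autoregression with $p$ equations, each having at least $p$ lag coefficients and satisfying Assumption 2, three regimes orient the given instantaneous essential graph with probability tending to $1$ as $p\to\infty$ with $M$ fixed.

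### 3.3 Latent Confounders

With many observed common causes, we can dispense with causal sufficiency and with the essential graph, at the price of a search over orders. Let

$$X=B_e^\top X+\Theta_e^\top W+N,$$

where $B_e$ is supported on $\mathcal G$. The noise $N$ is uncorrelated with $W$, but has an arbitrary covariance matrix in each domain. Suppose that the columns $\theta_{j,e}$ of $\Theta_e$ satisfy Assumption 1, with total variances $s_j$. No coordinate of $W$ needs to be a valid instrument.

Let $z_{j,e}=\beta_{X_j|W}$ in domain $e$. For an order $\pi$, define

$$\mathcal T_\pi=\prod_{j=1}^p\ \min_{h}\ \Delta\Big(z_j-\sum_{i\text{ before }j}h_i z_i\Big),$$

where each $h_i=(h_{i,e})_e$ may vary with the domain.

For the analysis, put $S=\operatorname{diag}(s_j)$ and $\Lambda_e=(I-B_e)^{-1}$. Let $\gamma_{j,e}$ be the residual variance of coordinate $j$ given its predecessors in $\pi$, under the covariance matrix $\Lambda_e^\top S\Lambda_e$. Set $g_\pi=\prod_j\langle\gamma_j\rangle/s_j$.

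**Theorem 4.** *In this model, let $0<\eta<1$.*

*(a) With probability at least $1-\exp(Lp^2d-c\eta^2r/M^4)$, every order $\pi$ and every causal order $\pi^\ast$ satisfy*

$$\mathcal T_\pi\ge\Big(\frac{1-\eta}{1+\eta}\Big)^pg_\pi\,\mathcal T_{\pi^\ast}>0 .$$

*On the same event, any minimizer $\hat h$ of the $j$-th factor of $\mathcal T_{\pi^\ast}$ satisfies $\langle\|S^{1/2}\Lambda(\hat h-b_j)\|^2\rangle\le2\eta s_j/(1-\eta)$, with vectors padded by zeros.*

*(b) For each $S$, we have $g_\pi>1$ for all non-causal $\pi$, unless the edge coefficients of $(B_1,\dots,B_d)$ lie in a Lebesgue-null set. For $p=2$, the non-causal order has $g_\pi>1$ exactly when the absolute value of the coefficient is not constant across domains.*

Fix $p$, $M$, the ratios $s_i/s_j$, and generic $B_1,B_2$. As $r\to\infty$, minimizing $\mathcal T_\pi$ on two domains then consistently estimates a causal order and both coefficient matrices. Here it is the change of the coefficients that identifies the order.

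## 4 Conclusion

Independent changes can reveal causal structure from a constant number of domains without any invariant parameter. Under Assumption 2 and the growth conditions of Corollary 1, the threshold is $2\log p/\log k$ domains, and a polynomial-time algorithm attains it. Our bounds are informative only for large in-degrees, and we have not optimized their constants. We have not treated estimation from finitely many samples per domain.

# Appendices

## A Concentration Lemmas

We use Theorem 2.1 of [RV13]: for $\zeta$ as in Definition 1 and any fixed matrix $A$,

$$\mathbb P\big(\big|\|A\zeta\|-\|A\|_F\big|>t\big)\le2\exp\big(-ct^2/(M^4\|A\|^2)\big).\tag{1}$$

**Lemma 1.** *Let $\Xi$ have columns $A_1\zeta_1,\dots,A_m\zeta_m$, with independent $\zeta_i$ as in Definition 1. Let $P$ be a fixed orthogonal projection of rank at most $q$.*

*(a) If all $\|A_i\|\le\alpha$, then $\mathbb P\big(\|P\Xi\|_F>\alpha(\sqrt{qm}+t)\big)\le2e^{-ct^2/M^4}$.*

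*(b) Suppose that all $\|A_i\|_F=1$ and $\|A_i\|^2\le1/r$, and let $0<\eta<1$. With probability at least $1-\exp(Lm(q+1)-c\eta^2r/M^4)$, all $x\in\mathbb R^m$ satisfy*

$$(1-\eta)\|x\|^2\le\|(I-P)\Xi x\|^2\le\|\Xi x\|^2\le(1+\eta)\|x\|^2 .$$

*Proof.* For (a), apply (1) to the block diagonal matrix with blocks $PA_i$. Its operator norm is at most $\alpha$, and its Frobenius norm is at most $\alpha\sqrt{qm}$.

For (b), we may assume $qm\le\eta r/16$, since otherwise the claim is vacuous for large $L$. For a unit vector $x$, the matrix $[x_1A_1,\dots,x_mA_m]$ has Frobenius norm $1$ and squared operator norm at most $1/r$. By (1), $|\|\Xi x\|^2-1|\le\eta/4$ except with probability $2e^{-c\eta^2r/M^4}$. A union bound over a $1/4$-net of the sphere with at most $9^m$ points gives $\|\Xi^\top\Xi-I\|\le\eta/2$. Part (a) with $t=\sqrt{\eta r}/4$ gives $\|P\Xi\|^2\le\eta/4$. These two bounds imply the claim. ∎

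**Lemma 2.** *Let $\theta_{j,e}$, $1\le j\le p$, satisfy Assumption 1 with total variances $s_j$. With probability at least $1-\exp(Lp^2d-c\eta^2r/M^4)$, for all $j$ and all real arrays $(t_{i,e})$,*

$$\Delta(\theta_j)\le(1+\eta)s_j,\qquad\Delta\Big(\sum_it_i\theta_i\Big)\ge(1-\eta)\sum_is_i\langle t_i^2\rangle .$$

*Proof.* Apply Lemma 1(b) to the $pd$ vectors $(\theta_{j,e}-\mathbb E\theta_{j,e})/\sqrt{s_j}$, with $P$ projecting onto the span of the $p$ means. Let $e\ne f$. Then $\|\theta_{j,e}-\theta_{j,f}\|^2\le2(1+\eta)s_j$. For $x_e=\sum_it_{i,e}\theta_{i,e}$,

$$\|x_e-x_f\|^2\ge\|(I-P)(x_e-x_f)\|^2\ge(1-\eta)\sum_is_i(t_{i,e}^2+t_{i,f}^2).$$

Sum over $e<f$. ∎

Since the bound is uniform, the array $t$ may depend on the $\theta_{j,e}$.

## B Proof of Theorem 1

The reverse regressions have the following coefficients of $W$:

$$z_e=v_e+a_eu_e,\qquad y_e=u_e-\tilde a_ez_e=(1-a_e\tilde a_e)u_e-\tilde a_ev_e .$$

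Here $\tilde a_e=a_e/(a_e^2+\lambda_e)$ and $\lambda_e=\sigma^2_{E,e}/\sigma^2_{C,e}$.

(a) Let $s$ and $t$ be the total variances of $u_e$ and $v_e$. On the event of Lemma 2, we have $0<\mathcal T_{C\to E}\le(1+\eta)^2st$ and

$$\mathcal T_{E\to C}\ge(1-\eta)^2\big(t+s\langle a^2\rangle\big)\big(s\langle(1-a\tilde a)^2\rangle+t\langle\tilde a^2\rangle\big)\ge(1-\eta)^2st\,g^2 .$$

The last step is the Cauchy–Schwarz inequality.

(b) Since $0\le a_e\tilde a_e<1$, Cauchy–Schwarz gives $g\ge\langle1-a\tilde a\rangle+\langle a\tilde a\rangle=1$. Equality holds exactly when $a_e\tilde a_e$ is constant and $(a_e)$ is proportional to $(\tilde a_e)$. As some $a_e\neq0$, this is equivalent to $a_e^2$ and $\lambda_e$ being constant.

(c) Write $|a_e|=\alpha$ and $\lambda_e=\lambda$. Take Gaussian $W$ and noises, $u_e\sim\mathcal N(0,I)$ and $v_e\sim\mathcal N(0,\lambda I)$. Then $z_e$ and $y_e$ are jointly Gaussian, centered and uncorrelated. Their covariances, $(\alpha^2+\lambda)I$ and $\lambda(\alpha^2+\lambda)^{-1}I$, do not depend on $e$. The reverse regressions therefore define the required model. ∎

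## C Proof of Theorem 2

Fix $K$ with scale $\varepsilon$, and put $\tau=L_1M^2d\varepsilon$ for a large universal constant $L_1$. Let $n\in U\cap K$, $F=Pa(n)\cup\{n\}$ and $k=k_n$. The set $F\cap K$ is a clique whose last vertex is $n$. Call $j\in Pa(n)\cap K$ *closed* if $j$ and its children in $F$ have all their parents in $F$.

Let $\mathcal E_n$ be the event that

- $Q(n,F)\le\tau$, and
- for every closed $j$, either $(j,F)$ is inadmissible or $Q(j,F)>\tau$.

Steps 1–4 show that $\mathbb P(\mathcal E_n^c)\le\varphi_d(k)$. We may assume $\varphi_d(k)<1$, so that

$$k\ge L^2M^{24}d^2\log^3(k+1).\tag{2}$$

Let $\Xi$ have columns $b_{n,e}-\mu_n$. Vectors indexed by subsets of $Pa(n)$ are padded by zeros. The covariance matrices of $X_{Pa(n)}$ are independent of the modules of $n$.

**Step 1: the true sink has a small score.** In $Q(n,F)$, each $Z_i$ is determined by the covariance matrices of $X_{Pa(n)}$, and $P_{Z_i}Y_iH=P_{Z_i}\Xi H$. Condition on $Z_i$ and apply Lemma 1(a) with $m=q=d$, taking $t$ to be a large multiple of $M^2\sqrt{d\log(k+1)}$. A union bound over at most $k$ indices $i$ gives

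$$\mathbb P(Q(n,F)>\tau)\le2k^{-d}.$$

**Step 2: a small score for a false sink confines $d$ coefficients.** Fix a closed $j$ and put $I=F\setminus\{j,n\}$. In domain $e$, write

$$X_n=u_e^\top X_I+a_eX_j+N_n,\qquad v_e=\beta_{j|I},\qquad\nu_e=\sigma^2_{j|I}.$$

Then $z_e:=\beta_{n|I}=u_e+a_ev_e$. In the regression of $j$ on $F\setminus j$, the coefficient of $n$ is $\tilde a_e$ and the coefficients of $I$ are $v_e-\tilde a_ez_e$, where

$$\tilde a_e=\frac{a_e\nu_e}{a_e^2\nu_e+\omega_{n,e}},\qquad\frac1{\sigma^2_{j|F\setminus j}}=\frac1{\nu_e}+\frac{a_e^2}{\omega_{n,e}}.\tag{3}$$

Let $V$ and $Z$ have columns $v_e$ and $z_e$. Neither involves the variances $\omega_{n,e}$.

Let $P$ project onto the span of $\mu_n,v_1,\dots,v_d$ and the $j$-th coordinate vector. Then $(I-P)Z=(I-P)\Xi$, and $P$ is independent of $\Xi$. Apply Lemma 1(b) to $\Xi/\|A_n\|_F$, with $\eta=1/2$, $q=d+2$ and $r=k/M$. It gives

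$$\sigma_{\min}(Z)\ge\varepsilon\sqrt{k/(2M)},\tag{4}$$

except with probability $\exp(O(d^2)-ck/M^5)$. By (2), this probability is at most $k^{-d-1}$ once the constant $L$ in $\varphi_d$ is large.

Put $\tau'=\tau\sqrt{\log(k+1)}$. If $Q(j,F)\le\tau$, the term $i=n$ shows that $\tilde a=(\tilde a_e)$ belongs to

$$\mathcal S=\big\{x\in\mathbb R^d:\ \|P_Z(V-Z\operatorname{diag}(x))H\|_F\le\tau'\big\}.$$

For $x,x'\in\mathcal S$,

$$2\tau'\ge\|Z\operatorname{diag}(x-x')H\|_F\ge\sigma_{\min}(Z)\sqrt{1-1/d}\ \|x-x'\| .$$

Under (4), the diameter of $\mathcal S$ is therefore at most

$$\delta=4L_1M^{5/2}d\sqrt{\log(k+1)/k}.$$

**Step 3: this is unlikely.** Condition on all other modules and on $b_{n,1},\dots,b_{n,d}$. This fixes $\mathcal S$, the event (4), and all $a_e$ and $\nu_e$. The $\omega_{n,e}$ remain independent, with densities at most $M$.

Since $Pa(j)\subseteq I$, we have $\nu_e\le\omega_{j,e}\le M$. By (3), admissibility requires $\nu_e\ge1/M$ and $|a_e|\le M$. Under these bounds, throughout $\omega_{n,e}\in[1/M,M]$,

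$$\Big|\frac{\partial\tilde a_e}{\partial\omega_{n,e}}\Big|=\frac{|a_e|}{\nu_e(a_e^2+\omega_{n,e}/\nu_e)^2}\ge\frac{|a_e|}{4M^5}.$$

Hence $\tilde a_e$ falls in a given interval of length $\delta$ with conditional probability at most $\min(1,\lambda/|a_e|)$, where $\lambda=4M^6\delta$. By Assumption 2(4) and $M\lambda\ge k^{-1/2}$,

$$\mathbb E\min(1,\lambda/|a_e|)\le\int_0^1\min(1,M\lambda/s)\,ds\le M\lambda(1+\log k).$$

The $a_e$ are independent of each other and of $\nu_1$. Consequently,

$$\mathbb P\big((j,F)\text{ admissible},\ Q(j,F)\le\tau\big)\le k^{-d-1}+\mathbb P(\nu_1\ge1/M)\,\big(M\lambda(1+\log k)\big)^d.\tag{5}$$

**Step 4: summing over $j$.** Work in domain $1$. Let $\rho$ be the residual of $X_j$ on $X_I$, so that $\operatorname{Var}\rho=\nu_1$. Let $m$ range over the $t_j$ children of $j$ in $F\setminus\{n\}$.

Since $j$ is closed, $N_m$ equals $-B_{jm}X_j$ plus a linear function of $X_I$. Thus $\operatorname{Cov}(\rho,N_m)=-B_{jm}\nu_1$. The $N_m$ are uncorrelated, so Bessel's inequality gives $1/\nu_1\ge\sum_mB_{jm}^2/\omega_m$.

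If $\nu_1\ge1/M$, it follows that $\sum_mB_{jm}^2\le M^2$, so at most $4M^4$ of the $|B_{jm}|$ exceed $1/(2M)$. These coefficients belong to distinct modules, and each exceeds that level with probability at least $1/2$. Distinct vertices of the clique $F\cap K$ have distinct $t_j$. Therefore

$$\sum_{j\text{ closed}}\mathbb P(\nu_1\ge1/M)\le\sum_{t\ge0}\mathbb P\big(\operatorname{Bin}(t,\tfrac12)\le4M^4\big)=2(\lfloor4M^4\rfloor+1)\le10M^4 .$$

The equality is the mean waiting time for $\lfloor4M^4\rfloor+1$ successes. Combining this with Step 1 and (5),

$$\mathbb P(\mathcal E_n^c)\le3k^{-d}+10M^4\Big(16L_1M^{19/2}d\,(1+\log k)\sqrt{\log(k+1)/k}\Big)^d\le\varphi_d(k),$$

where we used $10M^4\le(4M^2)^d$.

**Step 5: correctness.** Suppose that $\mathcal E_n$ holds for all $n\in U\cap K$. We show by induction that each deleted vertex is a sink of $\mathcal G[R]$, so that its output parent set is correct.

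By the induction hypothesis, $R$ contains all parents in $K$ of its members. It is connected, because deleting a vertex with pairwise adjacent neighbors preserves connectivity. The case $|R|=1$ is trivial, so let $|R|\ge2$.

Any sink $s$ of $\mathcal G[R]$ lies in $U$. It is a candidate, with $F_s=Pa(s)\cup\{s\}$. It is admissible because $\omega_{s,e}\ge1/M$, and its score is at most $\tau$.

Now let $j$ be a candidate that is not a sink. Let $n$ be the last vertex of the clique $F_j\cap K$, which is a child of $j$. Every parent in $K$ of a child of $j$ in $R$ equals $j$ or is adjacent to $j$, and so lies in $F_j$. Hence $F_j=Pa(n)\cup\{n\}$, and $j$ is closed in this set. By $\mathcal E_n$, the vertex $j$ is inadmissible or has score above $\tau$, so it is not chosen. A union bound proves (a).

If $K$ is a clique, then $s=n$ is the last vertex of $R$ at each step, and that step uses only $\mathcal E_n$. In-degrees increase along the causal order. The steps that delete the vertices with at least $k$ parents therefore use only the events with $k_n\ge k$. This proves (b). ∎

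## D Proof of Theorem 3

We use a hypercube argument of Assouad type. Reversing a covered edge changes only the parent sets of its endpoints, so the other designated edges remain covered.

**The models.** In each of the $2^m$ DAGs, draw all parameters independently. Noise variances are uniform on $[1,3]$. A designated edge whose head has $k$ parents gets a coefficient uniform on $[\frac12-\delta,\frac12+\delta]$, where $\delta=1/(10\sqrt k)$. The other coefficients into its head are $\mathcal N(0,3/4)$. All remaining coefficients are $\mathcal N(0,1)$. Assumption 2 holds with $\varepsilon=1$ and $M=300$.

**Reduction to one pair.** For a designated pair $\{i,j\}$ with common parents $W$, define its *block* as $(\beta_{i|W},\beta_{j|W})$ together with the conditional covariance $\left(\begin{smallmatrix}x&w\\w&y\end{smallmatrix}\right)$ of $(X_i,X_j)$ given $W$.

The distribution in a domain is a function of the blocks and the remaining modules, and this function is the same for all $2^m$ DAGs. The blocks are independent, and the law of each depends only on the orientation of its own edge.

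Let $\alpha_l=\int\min(f_l,f_l')$, where $f_l$ and $f_l'$ are the two possible densities of block $l$ in one domain. Their $d$-fold products have overlap at least $\alpha_l^d$. Under the uniform prior on orientations, every estimator therefore succeeds with probability at most $\prod_l(1-\alpha_l^d/2)$. It remains to show that $\alpha_l\ge\delta/4$.

**Overlap of the conditional covariances.** Put $a=w/x$ and $\tilde a=w/y$, and consider

$$\mathcal A=\big\{(x,w,y):\ 1\le w\le1.1,\ |a-\tfrac12|\le\delta,\ |\tilde a-\tfrac12|\le\delta\big\}.$$

Given $w$, each of $x$ and $y$ ranges over an interval of length at least $8\delta$. So $\mathcal A$ has volume at least $6.4\delta^2$.

On $\mathcal A$ we have $x,y\in[5/3,2.75]$, and the residual variances $x(1-a\tilde a)$ and $y(1-a\tilde a)$ lie in $[1,3]$. The density of $(x,w,y)$ there is $1/(8\delta x)$ under $i\to j$ and $1/(8\delta y)$ under $j\to i$. Both are at least $1/(22\delta)$.

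**Overlap of the coefficients.** Given $(x,w,y)$, the $k-1$ rows of $(\beta_{i|W},\beta_{j|W})$ are i.i.d. centered Gaussian. Under the two orientations their covariances are

$$\begin{pmatrix}1&a\\a&a^2+\frac34\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\tilde a^2+\frac34&\tilde a\\\tilde a&1\end{pmatrix}.$$

Both determinants equal $3/4$. On $\mathcal A$, the Kullback–Leibler divergence per row is

$$\tfrac12(a-\tilde a)^2+\tfrac23\big(a\tilde a-\tfrac14\big)^2\le3\delta^2 .$$

The total divergence is at most $0.03$, so by Pinsker's inequality the conditional overlap is at least $0.87$. Hence $\alpha_l\ge0.87\cdot6.4\,\delta/22\ge\delta/4$. ∎

## E Proofs of the Corollaries

*Corollary 1.* In (a), $d=O(\log p)=k^{o(1)}$. The function $\varphi_d$ is decreasing for large arguments, so Theorem 2(a) bounds the error by $p\,k^{-(1-o(1))d/2}\to0$.

For (b), take $k-1$ mutually non-adjacent sources and $m=\lfloor(p-k+1)/2\rfloor\ge p/4$ disjoint edges. Make every source a parent of both endpoints of every such edge, and leave any remaining vertex isolated. The edges leaving the sources lie in v-structures. The other $m$ edges are covered, and their heads have $k$ parents. Theorem 3 bounds the success probability by $\exp(-\frac p8(40\sqrt k)^{-d})$. This tends to $0$, since $(40\sqrt k)^d\le p^{1-\eta/2+o(1)}$. ∎

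*Corollary 2.* The in-degrees are $0,1,\dots,p-1$. Theorem 2(b) bounds the error in (a) by $\sum_{l\ge k}\varphi_3(l)=O(k^{-1/2}\log^{9/2}k)$.

For (b), apply Theorem 3 to the edges between positions $(k+1,k+2),(k+3,k+4),\dots$. The bound is the product of $1-1/(3200\,l)$ over $l=k+1,k+3,\dots$ below $p$, which tends to $0$. ∎

## F Proof of Theorem 4

(a) Let $\iota_j$ be the $j$-th coordinate vector. Then $z_{j,e}=\Theta_e\Lambda_e\iota_j$, and the argument of $\Delta$ in the $j$-th factor is $\Theta_e\Lambda_e(\iota_j-h_e)$. On the event of Lemma 2, for every $h$,

$$\Delta\big(\Theta\Lambda(\iota_j-h)\big)\ge(1-\eta)\big\langle\|S^{1/2}\Lambda(\iota_j-h)\|^2\big\rangle\ge(1-\eta)\langle\gamma_j\rangle>0.\tag{6}$$

In a causal order we may take $h_e=b_{j,e}$. Since $\Lambda_e(\iota_j-b_{j,e})=\iota_j$, the $j$-th factor is then at most $\Delta(\theta_j)\le(1+\eta)s_j$. Multiplying over $j$ proves the first claim.

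In a causal order, $\Lambda_e(b_{j,e}-\hat h_e)$ is supported on the predecessors of $j$. Hence

$$\|S^{1/2}\Lambda_e(\iota_j-\hat h_e)\|^2=s_j+\|S^{1/2}\Lambda_e(\hat h_e-b_{j,e})\|^2 .$$

Inserting this in the first inequality of (6) and comparing with $(1+\eta)s_j$ proves the second claim.

(b) For every $e$ we have $\prod_j\gamma_{j,e}=\det(\Lambda_e^\top S\Lambda_e)=\prod_js_j$. By the inequality of arithmetic and geometric means, $g_\pi\ge1$, with equality exactly when every $\gamma_{j,e}$ is constant in $e$.

Let $\pi$ be non-causal, and let $j$ be the first vertex that precedes one of its parents, say $i$. The set $J$ of predecessors of $j$ contains the parents of all its members. The vectors $\Lambda_e\iota_l$, $l\in J$, therefore span the coordinate subspace of $J$, and

$$\gamma_{j,e}=\sum_{l\notin J}s_l\,(\Lambda_e)_{lj}^2 .$$

This polynomial in the edge coefficients is nonconstant, because it equals $s_j+s_i(B_e)_{ij}^2$ when all other coefficients vanish. So $\gamma_{j,1}=\gamma_{j,2}$ holds only on a null set, and there are finitely many orders.

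For $p=2$, we have $\gamma_{j,e}=s_j+s_i(B_e)_{ij}^2$ and $\gamma_{i,e}=s_is_j/\gamma_{j,e}$, which gives the last claim. ∎
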